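# Joint Pricing and Resource Allocation with Many Prices: Optimal Regret under Changing and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller sets $d$ prices, stocks $m$ suppliers and serves $n$ consumers through a transportation network. The demand curve may change arbitrarily between periods and is seen only at the posted prices. For $\beta$-smooth curves, we show that the minimax regret is
$$\tilde\Theta\Big(T^{\max\left\{\frac{\beta+d}{2\beta+d},\ \frac{d}{d+2}\right\}}\Big).$$
The rate is the same for i.i.d. and adversarial curves. It is also unchanged when goods are shipped before demand occurs and only censored sales are recorded. In particular, linear demand with random slopes permits $\sqrt T$ regret for one or two prices, but forces $T^{d/(d+2)}$ for three or more. The main tool is a geometric lemma: although the loss is non-convex and non-smooth, about $\epsilon^{-d/2}$ near-optimal decisions certify its global minimum to accuracy $\epsilon$.

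## 1 Introduction

In *dynamic pricing* without inventory, smoothness determines the cost of learning. One price and a $\beta$-smooth demand curve give regret $T^{(\beta+1)/(2\beta+1)}$ (Wang et al., 2021). *Resource allocation* disrupts this picture, because every binding capacity puts a kink in the profit. Treating the profit as merely Lipschitz gives $T^{(d+1)/(d+2)}$ for $d$ prices, however smooth demand is.

Xu et al. (2025a,b) introduced a model that combines the two problems, and obtained $\tilde O(\sqrt T)$ regret for one price and uncensored linear demand with fixed slopes. They raised non-linear and censored demand as further directions. With fixed slopes, an observation at one price can be translated to every other price. Once the shape of the curve fluctuates, no such translation exists. We determine what the kinks cost in that case.

**Problem Setting.** The seller chooses $p\in\mathcal P=[0,1]^d$, and consumer $j$ pays $s_j(p)\ge0$ per unit, where $s_j$ is a known affine function. This covers a uniform price, zone prices and fixed-price contracts. A unit costs $\gamma_i$ to stock at supplier $i$ and $C_{ij}$ to send to consumer $j$. Leftovers perish.

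> For $t=1,\dots,T$, with a hidden curve $D_t:\mathcal P\to\mathbb R^n_+$:
>
> **Model A (observed demand).** The seller chooses inventories $I$ and prices $p$, observes $D_t(p)$, and then allocates optimally.
>
> **Model B (censored demand).** The seller chooses shipments $X=(X_{ij})$ and prices $p$. Consumer $j$ receives $x_j=\sum_iX_{ij}$. The seller observes only the sales $\min\{x_j,D_{t,j}(p)\}$.

Model A follows Xu et al. (2025a), and Model B formalizes the censored problem in their Appendix E. At a demand vector $y$, the losses are
$$\ell(I,p,y)=\langle\gamma,I\rangle+\min_{X\ge0}\Big\{\sum_{i,j}(C_{ij}-s_j(p))X_{ij}:\ \sum_jX_{ij}\le I_i,\ \sum_iX_{ij}\le y_j^+\Big\},\tag{A}$$
$$\ell(X,p,y)=\sum_{i,j}(\gamma_i+C_{ij})X_{ij}-\sum_js_j(p)\min\{x_j,y_j^+\}.\tag{B}$$
An action is $a=(z,p)$, where $z=I$ in Model A and $z=X$ in Model B.

**Assumptions.**

1. The costs are known, and $z$ ranges over $\mathcal Z=\{z\ge0:\|z\|_1\le I_{\max}\}$.
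2. The curves belong to a known class $\mathcal D_\beta$. This is a Hölder ball if $1\le\beta<\infty$, and a bounded set of linear curves if $\beta=\infty$ (Appendix B).
3. The sequence $D_1,\dots,D_T$ is fixed before play and is otherwise arbitrary.

**Goals and Metrics.** Write $Q_D(z,p)=\ell(z,p,D(p))$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^TQ_{D_t}(a_t)-\min_a\sum_{t=1}^TQ_{D_t}(a).$$

### 1.1 Summary of Results

Let
$$\alpha=\max\Big\{\frac{\beta+d}{2\beta+d},\ \frac d{d+2}\Big\},$$
where the first term is $1/2$ for $\beta=\infty$.

1. **Upper bound.** In both models, regret $\tilde O(T^\alpha)$ is attainable on every network. For fixed $d$ and $\beta$, the constant is polynomial in $m$ and $n$.
2. **Lower bound.** In both models, regret $\Omega(T^\alpha)$ is unavoidable on a network with $m=n=d+1$, even for i.i.d. curves.

| $\alpha$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=6$ |
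|---|---|---|---|---|---|
| Lipschitz | 2/3 | 3/4 | 4/5 | 5/6 | 7/8 |
| $\beta=2$ | 3/5 | 2/3 | 5/7 | 3/4 | 4/5 |
| $\beta=4$ | 5/9 | 3/5 | 7/11 | 2/3 | **3/4** |
| linear | 1/2 | 1/2 | **3/5** | **2/3** | **3/4** |

The first term of $\alpha$ is the rate for smooth objectives. Inventory, allocation and censoring therefore leave the exponent unchanged exactly when $d\le2$ or $\beta\le2d/(d-2)$. Beyond that threshold, shown in bold, additional smoothness does not help.

The result is statistical. Our algorithm is explicit, but we do not claim that it runs in polynomial time.

## 2 Algorithm

Let $\mathcal A_T$ be a minimal $1/T$-net of the actions. Let $o(a,D)$ be the observation produced by action $a$ and curve $D$, rounded down to multiples of $1/T$. The algorithm is an instance of exploration by optimization (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). Our work is to bound the value of its optimization problem.

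> **Algorithm 1**
>
> **Input:** a parameter $\Lambda$, specified in Appendix D. Let $w_1$ be uniform on $\mathcal A_T$.
>
> **For** $t=1,\dots,T$:
>
> 1. Choose a distribution $\pi$ on $\mathcal A_T$ and, for each pair $(a,o)$, a distribution $g(\cdot\mid a,o)\ge w_t/2$ on $\mathcal A_T$, to minimize
> $$\sup_{D\in\mathcal D_\beta,\ a^*\in\mathcal A_T}\ \mathbb E_{a\sim\pi}\Big[Q_D(a)-Q_D(a^*)-\Lambda\log\frac{g(a^*\mid a,o(a,D))}{w_t(a^*)}\Big].\tag{1}$$
> 2. Play $a_t\sim\pi$ and record $o_t=o(a_t,D_t)$.
> 3. Set $w_{t+1}=g(\cdot\mid a_t,o_t)$.

### 2.1 Overview: Few Places to Check, and Shared Checks

To bound (1), we take a conjectured law of the demand curve and construct a cheap experiment. It must expose every other law whose optimal loss is lower by $\epsilon$. Two facts make this possible.

(a) **Few places need checking.** Price enters the loss twice. The loss is concave in the price charged and, after a correction, convex in the price that generates demand. This saddle structure yields a certificate of about $\epsilon^{-d/2}$ near-optimal actions when $\beta\ge2$.

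(b) **Checks can be shared.** We split the loss into layers of amplitude $2^{-k}$. For linear demand, layer $k$ is nearly polynomial on price cubes of side $2^{-k}$. A few actions per cube therefore check it, even under censoring.

Checking $N$ values of amplitude $A$ takes about $NA^2/\epsilon^2$ samples. Layers coarser than $\sqrt\epsilon$ cost $2^{k(d-2)}/\epsilon^2$ each. The remainder is checked directly on the certificate, at cost $\epsilon^{1-d/2}/\epsilon^2$. This explains both the threshold $d=2$ and the exponent $d/(d+2)$.

## 3 Regret Analysis

**Theorem 3.1 (Minimax regret).** *Let $d\ge1$ and $\beta\in[1,\infty]$. The following hold in both models.*

*(a) On every network and for every sequence in $\mathcal D_\beta$, Algorithm 1 has $\mathrm{Reg}=\tilde O(T^\alpha)$.*

*(b) Suppose that the radius of $\mathcal D_\beta$ exceeds a constant depending on $d$ and $\beta$. There is a network with $m=n=d+1$ on which every policy has expected regret $\Omega(T^\alpha)$ under some i.i.d. law on $\mathcal D_\beta$.*

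*Proof Sketch.* Set $\epsilon=T^{\alpha-1}$ and $\Gamma=\epsilon^{-d/\beta}+\epsilon^{1-d/2}$. The two facts above give an experiment that loses $\tilde O(\epsilon)$ per period and detects an improvement of size $\theta\gg\epsilon$ at information rate $\tilde\Omega(\epsilon\theta/\Gamma)$. By minimax duality, (1) has value $\tilde O(\epsilon)$ for some $\Lambda=\tilde O(\Gamma/\epsilon)$. The logarithms telescope, so
$$\mathrm{Reg}=\tilde O(T\epsilon+\Gamma/\epsilon)=\tilde O(T^\alpha).$$

For (b), we build an instance in which all prices are equally good. We then perturb the joint law of intercept and slopes so that profit rises by order $h^2$ near one of $h^{-d}$ prices. An observation there carries only $O(h^2)$ information. Taking $h\asymp T^{-1/(d+2)}$ gives $T^{d/(d+2)}$. ∎

The full proof is in Appendices B–D and F.

## A Related Works

**Pricing and Allocation.** Xu et al. (2025b) estimate fixed slopes and translate past observations to new prices. The earlier approach of Xu et al. (2025a) uses their Lemma B.4, which asserts convexity of the inventory-optimized loss between consecutive shipping costs. We cannot build on that lemma. Take one supplier, one consumer, $C_{11}=0$, $\gamma_1=1$, and demand $4-p$ or $8-p$ with equal probability. The best profit at $p\in[1,4]$ is $(p-1)(4-p)+2(p-2)^+$, which is not concave.

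**Smooth Bandits and Performative Feedback.** Wang et al. (2021) and Liu et al. (2021) obtain the first term of $\alpha$ for stochastic problems whose *objective* is smooth. Jagadeesan et al. (2022) separate the two roles of a decision, as we do. They obtain $\tilde O(T^{(d+1)/(d+2)})$ in the worst case for Lipschitz distribution maps, and $\tilde O(\sqrt T)$ in every dimension for location families, which correspond to fixed slopes. Theorem 3.1(b) shows that the latter rate fails for random slopes when $d\ge3$.

**Censored Demand.** Chen et al. (2024) obtain $\tilde O(T^{3/5})$ for one price and a twice-differentiable non-concave profit. Han et al. (2026) give minimax rates with contexts. Both use a fixed demand curve plus noise, and both allow a lost-sales penalty, which our model lacks. Zhang et al. (2026) treat adversarial inventory with stochastic demand. Lugosi et al. (2017) treat adversarial censored demand without pricing.

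**Borrowed Tools.** The passage from information to regret follows Russo and Van Roy (2016), Lattimore and Szepesvári (2019), and the works cited in Section 2. Lemma D.1 draws on the parametrization of Minty (1962), the covering argument of Dudley (1974), and the center-point device of Agarwal et al. (2011). Exploring level by level follows Bubeck and Eldan (2016).

The layers in Lemma D.3 are related to multilevel estimation (Giles, 2008) and to chaining with one-sided feedback (Cesa-Bianchi et al., 2017). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and determinant doubling (Abbasi-Yadkori et al., 2011). The lower bound uses the tomographic view of random coefficients (Beran et al., 1996).

## B Problem Setup

### B.1 Demand Classes and Notation

All curves are nonnegative on $\mathcal P$. Fix a radius $H\ge1$.

- For $\beta<\infty$, let $k=\lceil\beta\rceil-1$. A curve belongs to $\mathcal D_\beta$ if each coordinate extends to $\mathbb R^d$ with partial derivatives of orders $0,\dots,k$ bounded by $H$, those of order $k$ being $(\beta-k)$-Hölder with constant $H$.
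- A curve belongs to $\mathcal D_\infty$ if it is affine with coefficients bounded by $H$.

The norm $|\cdot|$ is Euclidean. Constants $C,C_0,C_1,\dots$ do not depend on $T\ge3$. For fixed $d$ and $\beta$, they are at most polynomial in $m$, $n$, $H$, $I_{\max}$ and the magnitudes of prices and costs. The symbol $\lesssim$ hides a factor $C\log^cT$, where $c$ depends only on $d$.

We keep $\epsilon=T^{\alpha-1}$ and $\Gamma=\epsilon^{-d/\beta}+\epsilon^{1-d/2}$, with $1/\infty=0$. The definition of $\alpha$ gives
$$1/T\le\epsilon\le1,\qquad 1\le\Gamma\le2T\epsilon^2.\tag{2}$$

In the upper bound, a *law* is a finitely supported distribution $\mu$ on $\mathcal D_\beta$, and $Q_\mu=\mathbb E_\mu Q_D$. Given laws $\mu$ and $\bar\mu$, let $\mathrm{TV}(a)$ be the total variation distance between the two distributions of $o(a,D)$. Put
$$\mathsf V_\pi(\mu,\bar\mu)=\mathbb E_{a\sim\pi}\mathrm{TV}(a)^2.$$

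### B.2 Saddle Structure

**Lemma B.1.** *In both models, $\ell$ is bounded by $C$ and is $C$-Lipschitz. It is concave in $p$, and jointly convex in $(z,y)$ on $y\ge0$.*

*Proof.* For (B), this is immediate because $s_j\ge0$. In (A), a minimum of affine functions of $p$ is concave. Averaging feasible flows proves joint convexity. Total flow is at most $I_{\max}$, and lowering a capacity by $t$ can be repaired by deleting at most $t$ units of flow. These facts give the two bounds. ∎

**Lemma B.2.** *Let $M=\epsilon^{-\max\{0,\,2/\beta-1\}}$. Each $D\in\mathcal D_\beta$ has a modification $\tilde D$, constructed coordinate by coordinate, with $|\tilde D-D|\le C\epsilon$ and the following property. For every law $\mu$, the function*
$$F_\mu(z,r,q)=\mathbb E_\mu\,\ell(z,r,\tilde D(q))+C_1M(|q|^2-|r|^2)$$
*is concave in $r$, convex in $(z,q)$ and $CM$-Lipschitz on $\mathcal Z\times\mathcal P^2$. Also, $|F_\mu(z,p,p)-Q_\mu(z,p)|\le C_2\epsilon$.*

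The proof is in Appendix F.1.

## C Algorithm Details

The next lemma reduces the analysis of Algorithm 1 to a one-period statement. The argument is standard, and we include it for completeness.

**Lemma C.1.** *Suppose that for every law $\bar\mu$ there is a distribution $\pi$ on $\mathcal A_T$ such that, for all laws $\mu$ and actions $a^*$,*
$$\mathbb E_\pi Q_{\bar\mu}(a)-Q_\mu(a^*)\le E+\Lambda\mathsf V_\pi(\mu,\bar\mu).\tag{3}$$
*Then Algorithm 1 has $\mathrm{Reg}\le TE+\Lambda\log|\mathcal A_T|+C$.*

*Proof.* Use the variables $\pi(a)$ and $h(a^*,a,o)=\pi(a)g(a^*\mid a,o)$. They range over a compact polytope, since there are finitely many rounded observations. The nonlinear terms of (1) have the form $\Lambda\pi\log(\pi w_t/h)$. They are jointly convex, and they are continuous because $w_t\le\pi w_t/h\le2$ wherever $\pi>0$.

For a family of continuous convex functions on a compact convex set, the minimum of their supremum equals the supremum, over finite mixtures, of the minimum of the mixture (Sion, 1958). So fix a finitely supported distribution of $(D,a^*)$. Let $\bar\mu$ be the law of $D$, and let $\mu_{a^*}$ be its conditional law given $a^*$.

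Take $\pi$ from (3), and take $g=(w_t+\mathrm{post})/2$, where $\mathrm{post}$ is the posterior of $a^*$ given $(a,o)$. Concavity of the logarithm, nonnegativity of relative entropy, and Pinsker's inequality give
$$\mathbb E\log\frac g{w_t}\ \ge\ \frac12\mathbb E\log\frac{\mathrm{post}}{w_t}\ \ge\ \frac12\mathbb E\log\frac{\mathrm{post}}{\mathrm{prior}}\ \ge\ \mathbb E_{a^*}\mathsf V_\pi(\mu_{a^*},\bar\mu).$$
Averaging (3) over $a^*$ now shows that the minimum of (1) is at most $E$. Hence, for each $a^*\in\mathcal A_T$,
$$\mathbb E[Q_{D_t}(a_t)-Q_{D_t}(a^*)]\le E+\Lambda\,\mathbb E\log\frac{w_{t+1}(a^*)}{w_t(a^*)}.$$
Sum over $t$. Restricting the comparator to $\mathcal A_T$ costs at most $C$. ∎

## D Regret Analysis Details

### D.1 Certificates

The central lemma allows one convex coordinate besides the $d$ prices, at only a logarithmic cost. In Model B, that coordinate will be the stock delivered to one consumer.

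**Lemma D.1 (Saddle certificate).** *Let $\mathcal B=[0,1]\times\mathcal P$. Let $G(r,b)$, defined on $\mathcal P\times\mathcal B$, be concave in $r$, convex in $b$, and $M_0$-Lipschitz in each. For $b=(x,p)$, put $W(b)=G(p,b)$, and let $W^*=\min W$. For $0<\delta\le\Delta$, there is a set $N\subset\mathcal B$ with*
$$|N|\le C_d\,\frac\Delta\delta\Big(2+\frac{M_0}\delta\Big)^{d/2}\log\Big(2+\frac{M_0}\delta\Big)$$
*and the following properties.*

*(a) $W\le W^*+3\Delta$ on $N$.*

*(b) If $b=(x,p)$ satisfies $W(b)\le W^*+\Delta$, and $f:\mathcal B\to\mathbb R$ is convex with $f(b)\le W(b)-\delta$, then*
$$\max_{b'\in N}|f(b')-G(p,b')|\ge\frac{\delta}{8(d+2)}.$$

The proof is in Appendix F.2. To apply it, define a *$j$-test at action $a$* to be a function of the form

- $\phi(y)=\ell(I,r,y)$, with any $I\in\mathcal Z$ and $r\in\mathcal P$, in Model A;
- $\phi(y)=\min\{x_j(a),y_j^+\}$ in Model B.

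The index $j$ plays no role in Model A. With $p_a$ the price vector of $a$, put
$$\mathrm{disc}(\phi,a)=|(\mathbb E_\mu-\mathbb E_{\bar\mu})\phi(D(p_a))|.$$
The *levels* are the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $1+2\sup|\ell|$.

**Lemma D.2 (Witnesses).** *Fix $\bar\mu$. For every level $\Delta$ and every $j\in[n]$, there is a nonempty set $N_{\Delta,j}\subset\mathcal A_T$ with $\epsilon|N_{\Delta,j}|\lesssim\Gamma$, on which $Q_{\bar\mu}\le\min Q_{\bar\mu}+C\Delta$. These sets have the following property. If*
$$\theta:=\min Q_{\bar\mu}-Q_\mu(a^*)\ge8(1+C_2)\epsilon,$$
*then there are a level $\Delta\ge\theta/2$, an index $j$, an action $a\in N_{\Delta,j}$ and a $j$-test $\phi$ at $a$ with $\Delta\le C(\epsilon+\mathrm{disc}(\phi,a))$.*

The proof is in Appendix F.3.

### D.2 Shared Checks and Total Regret

**Lemma D.3 (Shared checks).** *Fix $j$ and a nonempty $N\subset\mathcal A_T$. There is a distribution $\pi$ on $N$ such that, for all laws $\mu,\bar\mu$, all $a\in N$ and all $j$-tests $\phi$ at $a$,*
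$$\mathrm{disc}(\phi,a)\lesssim\epsilon+\sqrt{(\Gamma+\epsilon|N|)\,\mathsf V_\pi(\mu,\bar\mu)}.$$

The proof is in Appendix F.4.

*Proof of Theorem 3.1(a).* Fix $\bar\mu$. Let $\pi_{\Delta,j}$ be given by Lemma D.3 for $N_{\Delta,j}$, and set
$$\pi\ \propto\ \sum_{\Delta,j}\frac\epsilon\Delta\,\pi_{\Delta,j}.$$
The normalizing constant lies in $[n,2n]$. There are $O(\log T)$ levels, so $\mathbb E_\pi Q_{\bar\mu}-\min Q_{\bar\mu}\lesssim\epsilon$.

Take any $\mu$ and $a^*$, and define $\theta$ as in Lemma D.2. If $\theta$ is above the threshold there, Lemmas D.2 and D.3 give a level $\Delta\ge\theta/2$ and an index $j$ with
$$\Delta\lesssim\epsilon+\sqrt{\Gamma\,\mathsf V_{\pi_{\Delta,j}}}\lesssim\epsilon+\sqrt{\Gamma\Delta\mathsf V_\pi/\epsilon}.$$
Thus $\theta\lesssim\epsilon+\Gamma\mathsf V_\pi/\epsilon$. This is also true below the threshold.

Consequently, (3) holds with $E=\Xi\epsilon$ and $\Lambda=\Xi\Gamma/\epsilon$, for a factor $\Xi=C\log^cT$ that depends only on known quantities. Run Algorithm 1 with this $\Lambda$. Since $\log|\mathcal A_T|\le C\log T$, Lemma C.1 and (2) give $\mathrm{Reg}\lesssim T\epsilon=T^\alpha$. ∎

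Part (b) is proved in Appendix F.5.

## E More Discussions

**Other non-linear demands.** The upper bound for $\beta=\infty$ also holds for nonnegative curves with uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\mathcal P$. Take $\tilde D=D$ in Lemma B.2 and $P=D$ in Step 2 of Appendix F.4. This covers logit and exponential demand with bounded, arbitrarily changing parameters.

**Other second stages.** In Model A, the upper bound uses the transportation program only through Lemma B.1. It applies to every recourse problem with those properties.

**Remaining questions.** We do not know whether the rate is attainable in polynomial time for every $d$. The $T^{d/(d+2)}$ lower bound uses random cross-price effects, so markets without them may be easier. We also do not treat the case in which allocation follows demand but only sales are recorded.

## F Proof Details

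### F.1 Proof of Lemma B.2

For $\beta\ge2$, take $\tilde D=D$. For $\beta<2$, convolve each coordinate with a smooth even probability kernel of radius $\epsilon^{1/\beta}$. This changes its values by at most $C\epsilon$ and bounds its second derivatives by $C\epsilon^{1-2/\beta}$. Add $C\epsilon$ to restore nonnegativity on $\mathcal P$.

In both cases $\tilde D$ is $C$-Lipschitz, and
$$\Big|\tilde D\Big(\frac{q+q'}2\Big)-\frac{\tilde D(q)+\tilde D(q')}2\Big|\le CM|q-q'|^2.$$
By Lemma B.1, the map $(z,q)\mapsto\ell(z,r,\tilde D(q))$ violates midpoint convexity by at most $CM|q-q'|^2$. Adding $C_1M|q|^2$ removes the violation when $C_1$ is large enough. The other claims follow directly from Lemma B.1. ∎

### F.2 Proof of Lemma D.1

Let $S=\{b:W(b)\le W^*+\Delta\}$. For each $b=(x,p)\in S$, choose a supergradient $v$ of $G(\cdot,b)$ at $p$, and a subgradient $(g,u)\in\mathbb R\times\mathbb R^d$ of $G(p,\cdot)$ at $b$. Both can be chosen with norm at most $M_0$. Primes denote the corresponding objects at $b'\in S$. Put
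$$\omega(b,b')=-\langle v'-v,p'-p\rangle.$$

**Step 1: two inequalities.** Let $L_b(b')=W(b)+g(x'-x)+\langle u,p'-p\rangle$. Then $L_b\le G(p,\cdot)$ on $\mathcal B$. For $b'\in S$, concavity gives
$$G(p,b')\le W(b')+\langle v',p-p'\rangle=L_b(b')+e(b,b'),\tag{4}$$
where
$$e(b,b')=W(b')-W(b)-g(x'-x)-\langle u+v,p'-p\rangle+\omega(b,b')\ge0.$$

Next, let $\bar b=(\bar x,\bar p)$ be the average of $b_0,\dots,b_k\in S$. Convexity followed by concavity gives
$$\begin{aligned}W(\bar b)&\le\frac1{k+1}\sum_i\big[W(b_i)+\langle v_i,\bar p-p_i\rangle\big]\\&\le W^*+\Delta+\frac1{2(k+1)^2}\sum_{i,l}\omega(b_i,b_l).\end{aligned}\tag{5}$$
Taking $k=1$ and using $W(\bar b)\ge W^*$ shows that $\omega\ge-4\Delta$ on $S\times S$.

**Step 2: a partition.** Put $\tau=1/(2(d+2))$ and $\kappa=\tau\delta/(32\Delta)$. Give each $b\in S$ a multiplier $\lambda$ and a label:

- If $|g|\le\kappa\Delta$, take $\lambda=1$ and label $0$.
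- Otherwise, choose $\lambda\in[1,1+\kappa]$ so that $\lambda|g|$ is an integer power of $1+\kappa$, and use the label $\lambda g$.

Define
$$\zeta=\lambda(u+v)-(2+3\kappa)v.$$
The vectors $M_0p+\zeta$ lie in a ball of radius $(\sqrt d+9)M_0$ in $\mathbb R^d$. Cover this ball by disjoint cubes of diameter $2\sqrt{\kappa M_0\Delta}$. Put two points in the same class if they have the same label and the same cube.

There are $O(\kappa^{-1}\log(2+M_0/(\kappa\Delta)))$ labels and at most $C_d(2+M_0/\delta)^{d/2}$ cubes. The number of classes therefore has the order claimed for $|N|$.

**Step 3: each class is nearly affine.** Expanding the definitions gives the identity
$$\begin{aligned}&\lambda e(b,b')+\lambda'e(b',b)+(2+3\kappa-\lambda-\lambda')\,\omega(b,b')\\&\quad=(\lambda-\lambda')(W(b')-W(b))+(\lambda'g'-\lambda g)(x'-x)+\langle\zeta'-\zeta,p'-p\rangle.\end{aligned}$$
Let $b$ and $b'$ be in the same class. The first term on the right is at most $\kappa\Delta$. The second vanishes for a nonzero label and is at most $2\kappa\Delta$ otherwise. The third is at most $\kappa\Delta$, because
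$$4M_0\langle\zeta'-\zeta,p'-p\rangle\le|M_0(p'-p)+\zeta'-\zeta|^2\le4\kappa M_0\Delta.$$
The coefficient of $\omega$ lies in $[\kappa,3\kappa]$. Since $e\ge0$ and $\omega\ge-4\Delta$, we obtain
$$\omega(b,b')\le4\Delta,\qquad e(b,b')\le16\kappa\Delta=\tau\delta/2.\tag{6}$$

**Step 4: extrapolation.** Consider a class whose affine hull has dimension $k\le d+1$. Choose points $b_0,\dots,b_k$ in it whose simplex has at least half the supremal $k$-dimensional volume. Add these points and their average $\bar b$ to $N$. Then (5) and (6) prove (a).

By Cramer's rule, every $b$ in the class can be written as $\sum_ic_ib_i$, with $\sum_ic_i=1$ and $|c_i|\le2$. Hence
$$\bar b=\tau b+\sum_i\Big(\frac1{k+1}-\tau c_i\Big)b_i$$
is a convex combination.

Take $b$ and $f$ as in (b), and let $\rho=\max_N|f-G(p,\cdot)|$. The convex function $f-L_b$ is at most $-\delta$ at $b$ and at least $-\rho$ at $\bar b$. By (4) and (6), it is at most $\rho+\tau\delta/2$ at each $b_i$. Therefore
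$$-\rho\le-\tau\delta+\rho+\tau\delta/2,$$
so $\rho\ge\tau\delta/4$. ∎

### F.3 Proof of Lemma D.2

**Construction.** Define
$$G_j(r,(x,q))=\min_zF_{\bar\mu}(z,r,q).$$
In Model A, the minimum is over $\mathcal Z$, so $x$ and $j$ play no role. In Model B, it is over the shipments in $\mathcal Z$ with $x_j=I_{\max}x$.

By Lemma B.2, $G_j$ is concave in $r$ and convex in $(x,q)$. It is also $CM$-Lipschitz. For the coordinate $x$ in Model B, this holds because a change of size $t$ in $x_j$ can be made feasible by changing $X$ by at most $2t$ in $\ell_1$.

Apply Lemma D.1 to $G_j$ with the parameters $3\Delta$ and $\delta=\Delta/(2n)$. For each resulting point $(x,q)$, take a minimizer $z$ in $G_j(q,(x,q))$ and round $(z,q)$ to $\mathcal A_T$. These actions form $N_{\Delta,j}$. Their losses exceed $\min Q_{\bar\mu}$ by at most $9\Delta+C\epsilon$. Moreover,
$$\epsilon|N_{\Delta,j}|\lesssim\epsilon(M/\epsilon)^{d/2}=\epsilon^{1-d/\min\{\beta,2\}}\le\Gamma.$$

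**Choice of level.** Write $a^*=(z^*,p^*)$, and set
$$\theta'=\begin{cases}\min_zQ_{\bar\mu}(z,p^*)-Q_\mu(a^*)&\text{in Model A},\\ Q_{\bar\mu}(a^*)-Q_\mu(a^*)&\text{in Model B}.\end{cases}$$
Then $\theta'\ge\theta$. Choose the level with $\Delta\le\theta'<2\Delta$. It satisfies $\Delta\ge\theta/2\ge4C_2\epsilon$.

Let $b^*=(0,p^*)$ in Model A and $b^*=(x_j(a^*)/I_{\max},p^*)$ in Model B. For every $j$, the function $W$ associated with $G_j$ satisfies
$$W(b^*)-W^*\le\theta'-\theta+2C_2\epsilon\le3\Delta.$$

**Model A.** The function $f(x,q)=\min_zF_\mu(z,p^*,q)$ is convex, and $f(b^*)\le W(b^*)-\Delta/2$. Lemma D.1(b) gives a certificate point $(x,q)$ at which
$$\frac\Delta C\le|f(x,q)-G_j(p^*,(x,q))|\le\max_I\big|(\mathbb E_\mu-\mathbb E_{\bar\mu})\ell(I,p^*,\tilde D(q))\big|.$$

**Model B.** Let $\mu_j$ draw coordinate $j$ of the curve from $\mu$, and the other coordinates independently from $\bar\mu$. This is a law on $\mathcal D_\beta$. Define $f_j$ in the same way as $G_j(p^*,\cdot)$, but with $\mu_j$ in place of $\bar\mu$. Then $f_j$ is convex, and
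$$f_j(x,q)-G_j(p^*,(x,q))=-s_j(p^*)(\mathbb E_\mu-\mathbb E_{\bar\mu})\min\{I_{\max}x,\tilde D_j(q)\}.\tag{7}$$
At their respective points $b^*$, these differences sum over $j$ to
$$F_\mu(z^*,p^*,p^*)-F_{\bar\mu}(z^*,p^*,p^*)\le-\Delta/2.$$
One of them is therefore at most $-\Delta/(2n)$. For that $j$, Lemma D.1(b) gives a certificate point at which (7) has absolute value at least $\Delta/C$.

In either model, replacing $\tilde D$ by $D$ and rounding the action changes the expectations by at most $C\epsilon$. This gives the required test. ∎

### F.4 Proof of Lemma D.3

Under censoring, an action can be checked only from actions that deliver at least as much stock. We therefore need interpolation points that respect an order.

**Lemma F.1.** *Let $S$ be a finite totally ordered set, and let $V$ be a $\nu$-dimensional space of functions on $S$. There is a subset $S'$ of size $O(\nu\log(2\nu/\epsilon))$ such that, for all $v\in V$ and $a\in S$,*
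$$|v(a)|\le\epsilon\sqrt\nu\max_S|v|+\sum_{a'\in S',\ a'\preceq a}|v(a')|.$$

*Proof.* Choose $\nu$ points that maximize the absolute determinant of the evaluation matrix of a basis. Cramer's rule gives $v(a)=\langle\vartheta,\chi(a)\rangle$, where $\vartheta$ lists the values of $v$ at these points and $\|\chi(a)\|_\infty\le1$.

Start with $\Sigma=\epsilon^2\mathrm{Id}$ and scan $S$ in order. Whenever $\chi(a)^\top\Sigma^{-1}\chi(a)>1$, put $a$ in $S'$ and add $\chi(a)\chi(a)^\top$ to $\Sigma$. If $a$ is not selected, then $v(a)^2\le\vartheta^\top\Sigma\vartheta$ for the current $\Sigma$, which gives the inequality. If $a$ is selected, the inequality is trivial.

Each selection at least doubles $\det\Sigma$. Comparing the determinant with the trace gives $2^{|S'|}\le(1+|S'|/\epsilon^2)^\nu$, which implies the size bound. ∎

**Step 1: layers.** Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Put $\varsigma=\sqrt{2\log T}$ and $K=\lceil\frac12\log_2(1/\epsilon)\rceil$. For a test $\phi$, define
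$$\phi_k(y)=\mathbb E\,\phi\big(y+2^{-k}(Z+\varsigma\mathbf 1)\big).$$
Set $\psi_0=\phi_0$, $\psi_k=\phi_k-\phi_{k-1}$ for $1\le k\le K$, and $\psi_{K+1}=\phi-\phi_K$. Tests are bounded and Lipschitz, so each $\psi_k$ is $C$-Lipschitz and $|\psi_k|\lesssim2^{-k}$. Put
$$f_k(q)=(\mathbb E_\mu-\mathbb E_{\bar\mu})\psi_k(D(q)).$$
Then $\mathrm{disc}(\phi,a)\le\sum_k|f_k(p_a)|$.

**Step 2: local polynomials.** For $k\le K$, divide $\mathcal P$ into $J_k^d$ equal cubes, where $J_k=\lceil\epsilon^{-1/\beta}+C_02^k\rceil$. We claim that on each cube, $f_k$ is within $C\epsilon$ of a polynomial of degree at most $R=\lceil\log_2T\rceil$.

Let $c$ be the center of the cube. Let $P$ be the Taylor polynomial of $D$ at $c$ of degree $\lceil\beta\rceil-1$, or $P=D$ if $\beta=\infty$. Replacing $D$ by $P$ changes $\psi_k\circ D$ by at most $C\epsilon$ on the cube.

The Gaussian convolution formula extends $\psi_k$ to an entire function on $\mathbb C^n$, with
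$$|\psi_k(y)|\le C\exp(4^k|\operatorname{Im}y|^2/2).$$
For $q$ in the cube and complex $|t|\le2$, a sufficiently large $C_0$ ensures
$$|\operatorname{Im}P(c+t(q-c))|\le C/J_k\le2^{-k}.$$
Thus $t\mapsto\psi_k(P(c+t(q-c)))$ is bounded by $C$ on $|t|\le2$. Its $i$th Taylor coefficient is a homogeneous polynomial of degree $i$ in $q-c$, and Cauchy's estimate bounds it by $C2^{-i}$. Truncating at degree $R$ and setting $t=1$ leaves an error of at most $C/T$. Averaging over $D$ proves the claim.

**Step 3: what an action reveals.** In Model B, order $N$ by decreasing $x_j$. In Model A, use any order. If $\phi$ is a $j$-test at $a$ and $a'\preceq a$, then
$$|\psi_k(D(p_{a'}))-\psi_k(o(a',D))|\le C/T.$$
In Model A, this is only rounding error. In Model B, the sale to consumer $j$ either equals the demand, or both are at least $x_j(a)$. On that half-line $\phi$ is constant, and every $\phi_k$ is within $C\Pr(Z_j<-\varsigma)\le C/T$ of the same constant.

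It follows that
$$|f_k(p_{a'})|\lesssim\epsilon+2^{-k}\,\mathrm{TV}(a')\qquad\text{for }a'\preceq a.\tag{8}$$

**Step 4: the design.** For each $k\le K$ and each cube, apply Lemma F.1 to the actions of $N$ priced in that cube, with $V$ the polynomials of degree at most $R$ in the price. Let $N_k$ be the union of the selected sets. Each cube contributes $\lesssim1$ actions, so
$$4^{-k}|N_k|\lesssim\epsilon^{-d/\beta}+2^{k(d-2)}\lesssim\Gamma.$$
Put $N_{K+1}=N$, so that $4^{-(K+1)}|N_{K+1}|\le\epsilon|N|$.

Let $\pi$ be the average of the uniform distributions on the nonempty sets $N_k$. It does not depend on $\phi$, $\mu$ or $\bar\mu$. Every $a'\in N_k$ satisfies $\mathrm{TV}(a')^2\le(K+2)|N_k|\mathsf V_\pi$.

Apply Lemma F.1 to the polynomial from Step 2, which is bounded by $C$ on its cube, and then use (8). For $k\le K$, this gives
$$|f_k(p_a)|\lesssim\epsilon+2^{-k}\sqrt{|N_k|\mathsf V_\pi}.$$
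For $k=K+1$, the same bound follows from (8) with $a'=a$. Summing over $k$ proves the lemma. ∎

### F.5 Proof of Theorem 3.1(b)

Here we work with profits, and laws need not have finite support. Constants depend only on $d$ and $\beta$. It suffices to bound the expected regret against the action with the best expected profit.

**The network.** Index suppliers and consumers by $0,\dots,d$. Take $\gamma_i=1$, $C_{ii}=0$, $C_{ij}=4$ for $i\ne j$, and $I_{\max}=8(d+1)$. Consumer $0$ pays $2$, and consumer $j\ge1$ pays $2+p_j$.

In Model A, the profit is
$$\sum_j\big[s_j(p)\min\{I_j,D_j(p)\}-I_j\big].$$
In Model B, it is at most this expression with $I_j=x_j$, with equality for diagonal shipments. Sales are a function of the action and the demand. It is therefore enough to treat Model A.

**Making all prices equally good.** Let $D_0(p)=4+Y(p)$, with $Y$ specified below. Stocking $4+z$ for this consumer earns
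$$4+2\,\mathbb E\min\{z,Y(p)\}-z=4+\mathbb EY(p)-\mathbb E|Y(p)-z|.\tag{9}$$

Fix $\vartheta\in[0,1/8]$ and put $A(u)=1+(1+\vartheta)(4u+u^2)$. For $j\ge1$, let $D_j(p)=A(U_j)-p_j$. The variables $U_j\in[0,1]$ are independent of each other and of $Y$, with
$$\Pr(U_j>u)=\frac1{2+u}\qquad(0\le u<1).$$
By the critical-fractile condition, the stock $A(p_j)-p_j\in[0,8]$ is optimal. Also,
$$\mathbb E\min\{A(p_j),A(U_j)\}=1+\int_0^{p_j}\frac{A'(u)}{2+u}\,du=1+2(1+\vartheta)p_j.$$
The best profit from consumer $j$ is therefore
$$(2+p_j)\big(1+2(1+\vartheta)p_j-p_j\big)-\big(A(p_j)-p_j\big)=1+\vartheta p_j^2.\tag{10}$$
If the maximum of (9) is a constant minus $\vartheta|p|^2$, then all price vectors have the same best profit.

**A testing lemma.** Let $\mathcal C=\mathcal P\cap h\mathbb Z^d$ and $k_c(p)=(1+|p-c|/h)^{-d-1}$. Then $|\mathcal C|\ge h^{-d}$ and $\sum_{c\in\mathcal C}k_c(p)\le C$.

**Lemma F.2.** *Suppose that all prices have the same best profit under a law $\mu_\circ$. Suppose that the laws $\mu_c$, $c\in\mathcal C$, satisfy the following.*

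*(i) Passing from $\mu_\circ$ to $\mu_c$ raises the profit of some $\mu_\circ$-optimal action by at least $\eta$. It raises the profit of every action priced at $p$ by at most $C\eta k_c(p)$.*

*(ii) The distributions of $D(p)$ satisfy $\mathrm{KL}(\mu_\circ^p\|\mu_c^p)\le C\iota k_c(p)$.*

*If $h$ and $T\iota h^d$ are below a sufficiently small constant, then every policy has regret at least $T\eta/4$ under some $\mu_c$.*

*Proof.* Let $T_c$ count the periods with $Ck_c(p_t)>1/2$. Under $\mu_c$, every other period costs at least $\eta/2$. On every path, $\sum_cT_c\le C'T$. By the chain rule, the divergences from the history under $\mu_\circ$ to the histories under $\mu_c$ sum to at most $C'T\iota$. Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal C|}\sum_c\mathbb E_cT_c\le C'Th^d+T\sqrt{C'T\iota h^d/2}\le T/2.\qquad∎$$

**The exponent $d/(d+2)$.** Take three independent variables:

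- $U$ is uniform on $[-2,2]$;
- $\xi\in\mathbb R^d$ has a smooth rotation-invariant density supported in the ball of radius $d^{-1/2}$;
- $V$ has density proportional to $h/(h^2+y^2)$ on $[-3,3]$.

Under $\mu_\circ$, let $Y(p)=U+\langle\xi,p\rangle$ or $Y(p)\equiv V$, each with probability $1/2$. All the demand curves are linear and nonnegative. They belong to $\mathcal D_\beta$ when $H$ is large enough.

Since $Y(p)$ is symmetric, $z=0$ maximizes (9). For $|u|\le2$, we have $\mathbb E|U+u|=1+u^2/4$. The maximum of (9) is thus a constant minus $\vartheta|p|^2$, where $\vartheta=\mathbb E\xi_1^2/8$. Use this $\vartheta$ in (10).

Choose a smooth function $\chi$ supported in $[-1,1]$ such that $\Psi=\chi^{(d+1)}$ satisfies $\Psi(0)<0$ and $|\Psi''|\le1/2$. Obtain $\mu_c$ by multiplying the joint density of $(U,\xi)$ by
$$1+\Psi''\big((U+\langle\xi,c\rangle)/h\big).$$
For $h\le1$, the perturbation is supported within $|U|\le2$ and integrates to zero in $U$. This defines a probability law.

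Put $t=|p-c|/h$. By rotation invariance, the density of $Y(p)$ changes by
$$\delta(y)=\tfrac18\,\mathbb E\,\Psi''(y/h-t\xi_1).$$
Integrating by parts against the smooth density of $\xi_1$ gives, uniformly in $u$,
$$|\mathbb E\,\chi^{(k)}(u-t\xi_1)|\le C(1+t)^{-k}\qquad(k\le d+3).\tag{11}$$

Two integrations by parts in $y$ show that (9) changes by
$$2\int\min\{z,y\}\,\delta(y)\,dy=-\frac{h^2}4\,\mathbb E\,\Psi(z/h-t\xi_1).$$
At $z=0$ and $p=c$, this equals $\eta:=h^2|\Psi(0)|/4$. By (11), it is at most $C\eta k_c(p)$ everywhere. Condition (i) follows.

The function $\delta$ is supported in $|y|\le\min\{h(1+t),2\}$. On that set, the component $V$ makes the original density of $Y(p)$ at least $1/(4\pi h(1+t)^2)$. The perturbed density is at least half the original one. Bounding relative entropy by chi-square divergence and using (11), we get
$$\mathrm{KL}(\mu_\circ^p\|\mu_c^p)\le C\cdot h(1+t)\cdot(1+t)^{-2d-6}\cdot h(1+t)^2\le Ch^2k_c(p).$$
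Thus (ii) holds with $\iota=h^2$. Take $h$ to be a small constant times $T^{-1/(d+2)}$. Lemma F.2 gives regret $\Omega(T^{d/(d+2)})$.

**The exponent $(\beta+d)/(2\beta+d)$ for $\beta<\infty$.** Take $\vartheta=0$. Under $\mu_\circ$, let $Y\equiv V$, with $V$ now uniform on $[-1,1]$. Choose a smooth function $0\le\varphi\le1$ supported in the unit ball, with $\varphi(0)=1$. Under $\mu_c$, let
$$Y(p)=V+u(p)(1-V^2),\qquad u(p)=h^\beta\varphi((p-c)/h).$$
These curves belong to $\mathcal D_\beta$ when $H$ is large enough, uniformly in $h$.

For $u\le1/4$, the map $v\mapsto v+u(1-v^2)$ is a bijection of $[-1,1]$ with derivative in $[1-2u,1+2u]$. Hence the relative entropy is $O(u(p)^2)$. Expression (9) increases by at most $2u(p)$. At $z=0$ and $p=c$, the event $V\in[-1/2,-1/4]$ alone increases it by at least $3h^\beta/16$.

Lemma F.2 applies with $\eta=3h^\beta/16$ and $\iota=h^{2\beta}$. Taking $h$ to be a small constant times $T^{-1/(2\beta+d)}$ gives the claimed rate.

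**The exponent $1/2$ for $\beta=\infty$.** Take $\vartheta=0$. Let $Y\equiv1$ with probability $1/2+u$ and $Y\equiv-1$ otherwise, where $u=\pm c_0T^{-1/2}$. By (9), a period with $uz\le0$ costs at least $2|u|$.

For small $c_0$, the two history distributions are within total variation distance $1/2$. In each period, the two probabilities of such an error therefore sum to at least $1/2$. One of the two regrets is at least $T|u|/2$. This completes the proof of Theorem 3.1. ∎

## G Conclusion

Joint pricing and allocation with $d$ prices and $\beta$-smooth demand curves has minimax exponent $\max\{(\beta+d)/(2\beta+d),\,d/(d+2)\}$. The first term is the cost of learning a smooth curve. The second is the cost of the kinks that inventory creates, and it persists even for linear demand with random slopes. Adversarial changes in the curves do not increase the exponent, and neither does censoring when goods are shipped in advance.
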